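# LOW EXPECTED ADVERSARIAL RISK FORCES UNIVERSAL ADVERSARIAL EXAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Expected Adversarial Risk (EAR) is the probability, over the draw of the training set, that a learner disagrees with the Bayes classifier at a fixed input. It was proposed as a quantity that defenses should reduce. We show that, in the high-dimensional Gaussian mixture, a guarantee of small EAR puts a ceiling on robustness. Consider all learners whose EAR decays with at least a fraction $c$ of the optimal exponent. Beyond an explicit budget, one label-preserving perturbation, computed from the training noise, fools each of them with probability tending to one. This happens even when the data determine the Bayes classifier. For small $\ell_p$ perturbations with $2\le p<\infty$, these learners can exceed the robust radius of the plug-in classifier by at most the factor $\|G\|_{L^p}\|G\|_{L^q}$, where $G$ is standard normal and $1/p+1/q=1$. The constant is sharp as $c\to0$. For $\ell_\infty$ the best factor is $\sqrt{(4/\pi)\log(1/c)}+O(1)$. For any norm whose ball has Gaussian width comparable to that of its circumscribed Euclidean ball, the factor is $O(\log(2/c))$.

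## 1 INTRODUCTION

Adversarial examples often transfer between models (Szegedy et al., 2014; Tramèr et al., 2017), which suggests that part of their cause lies in the data. Anonymous (2026) locates this cause in sampling noise and measures it by Expected Adversarial Risk. That paper makes two suggestions. The first is informal: an unlucky training set should create a *universal* adversarial example, on which the prediction flips whatever the model family. The second is that lowering EAR should lower the attack success rate (ASR). In its support, their Proposition 3 equates expected ASR with the expected maximum of EAR over the perturbation set, under the assumption that error events are nested.

This leads to a question: **how robust can a learner be if its EAR is guaranteed to be small?** Existing lower bounds on robust learning do not answer it. They apply when the classes overlap after perturbation, or when the data say too little about a robust classifier. They give nothing when the Bayes classifier is robust and easy to recover.

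We show that an EAR guarantee makes the first suggestion true and, for the same reason, makes the second fail. Suppose an attacker moves a test point slightly against the noise in the training set. The resulting correlation between query and data has another explanation: the query was fixed in advance, and the data came from a nearby distribution under which it has the opposite label. A learner with small EAR under that distribution must output the opposite label. The smaller its EAR, the less plausible this other explanation needs to be.

Our contributions, all for the two-class Gaussian mixture, are the following.

- **One attack for all learners.** We give an explicit perturbation that fools every learner with a given EAR exponent (Theorem 1). The result holds at each individual distribution, with no prior and no restriction on the form of the learner.
- **An exponential price for robustness.** For a broad class of norms, multiplying the plug-in rule's robust radius by a large factor $K$ shrinks the EAR exponent by $e^{-\Omega(K)}$ (Theorem 2).
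- **Sharp constants.** For $\ell_p$ perturbations we construct learners that match the attack (Theorem 3).

## 2 PRELIMINARIES

**Data distribution.** Under $P_\theta$, the label $Y$ is uniform on $\{\pm1\}$ and $X=Y(\theta+\xi)$, where $\xi\sim\mathcal N(0,I_d)$ is independent of $Y$. The Bayes classifier is $k^\star_\theta(x)=\operatorname{sign}\langle\theta,x\rangle$, with $\operatorname{sign}0=1$. For a training set $\mathcal D_n\sim P_\theta^n$, put
$$W=\frac1{\sqrt n}\sum_{i=1}^nY_iX_i=\sqrt n\,\theta+Z,\qquad Z\sim\mathcal N(0,I_d).$$
We call $Z$ the *training noise*. From now on $(X,Y)$ is an independent test pair, and subscripts denote coordinates. We write $\|\cdot\|$ for the Euclidean norm. The variable $G$ is standard normal, with density $\phi$ and distribution function $\Phi$, and $\gamma_p=(\mathbb E|G|^p)^{1/p}$.

**Learners and their risks.** A learner $f$ is a measurable map from a training set, an independent random seed and a query $x$ to a label $f(x)$. This includes a purifier followed by a classifier, each either trained on $\mathcal D_n$ or fixed in advance. Let $B$ be a compact, convex, origin-symmetric set of perturbations. Following Anonymous (2026), define
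$$P_{\rm adv}(x;f,\theta)=\mathbb P_\theta\big(f(x)\ne k_\theta^\star(x)\big),\qquad
\mathrm{ASR}(f)=\mathbb P_\theta\big(\exists v\in B:\ f(X+v)\ne k_\theta^\star(X+v)\big).$$
The first quantity is EAR. Both probabilities average over the training set and the seed.

**Asymptotic regime.** We let $d\to\infty$, with $n$, $\theta$ and $B$ depending on $d$. The support function, radius and Gaussian width of $B$ are
$$h_B(u)=\max_{v\in B}\langle u,v\rangle,\qquad r=\max_{v\in B}\|v\|,\qquad w(B)=\mathbb E\,h_B(Z).$$
The following assumption on the true parameter is in force throughout.

**Assumption 1** (Robust Bayes classifier)**.** $\|\theta\|\to\infty$ *and* $h_B(\theta)=o(\|\theta\|^2)$.

Define the *signal* $s=\sqrt n\|\theta\|^2$. Assumption 1 gives
$$\sqrt n\,Y\langle\theta,X+v\rangle=s\,(1+o_P(1))\quad\text{uniformly in }v\in B.\tag{1}$$
Thus, with probability tending to one, every allowed perturbation preserves the Bayes label.

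**The plug-in baseline.** The plug-in rule is $\operatorname{sign}\langle W,x\rangle$. By (1),
$$\min_{v\in B}Y\langle W,X+v\rangle=s\,(1+o_P(1))+O_P(\sqrt d)-h_B(Z).$$
For fixed $\omega\in(0,1]$, call $B$ *$\omega$-wide* if $w(B)\ge\omega r\sqrt d$. Suppose that $B$ is $\omega$-wide and $r\to\infty$. Since $h_B(Z)=w(B)+O_P(r)$, the plug-in rule has a sharp threshold at $w(B)=s$. Its ASR tends to zero if $\limsup w(B)/s<1$, and to one if $\liminf w(B)/s>1$.

## 3 UNIVERSAL ADVERSARIAL EXAMPLES FROM SMALL EAR

We first define the EAR guarantee. We then present the attack for Euclidean balls and extend it to general perturbation sets.

### 3.1 EAR efficiency

Let $z_\theta(x)=\sqrt n\,|\langle\theta,x\rangle|/\|x\|$ be the standardized margin, with $z_\theta(0)=0$. For $x\neq0$, the plug-in rule has EAR exactly $\Phi(-z_\theta(x))$. This is the parametric counterpart of the Gaussian EAR formula of Anonymous (2026).

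**Definition 3.1** (EAR efficiency)**.** *Let*
$$\bar P_f(z)=\sup\{P_{\rm adv}(x;f,\theta'):\ x,\theta'\in\mathbb R^d,\ z_{\theta'}(x)\ge z\}.$$
*For $c\in(0,1]$, the learner $f$ is $c$-efficient if $\bar P_f(z)\le e^{-cz^2/2}$ for all $z>0$.*

The plug-in rule is $1$-efficient, and it is $c$-efficient when given a fraction $c$ of the data. No larger exponent is possible, because testing $\theta'$ against its reflection in $x^\perp$ gives $\bar P_f(z)\ge\Phi(-z)$. A meaningful guarantee has to range over several distributions, since the constant learner $k^\star_\theta$ has zero EAR at $\theta$.

**Definition 3.2** (Universal attack)**.** *A universal attack at level $c$ is a map $v:\mathbb R^d\to B$ such that $X'=X-Yv(Z)$ satisfies*
$$\inf_{f\ c\text{-efficient}}\ \mathbb P_\theta\big(f(X')\ne k_\theta^\star(X')\big)\longrightarrow1 .$$

The attacker knows $\theta$ and the training set, but nothing about the learner. Up to sign, the same vector is added to every test point. The infimum includes learners designed with full knowledge of $\theta$ and of the map $v$.

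### 3.2 Warm-up: small Euclidean perturbations

Take $v=mZ$ with $m$ small. The noise in the attacked point is $\zeta=\xi-mZ$, and given $\zeta$, the training noise is approximately $\mathcal N(-m\zeta,I_d)$. This is the law that $W-\sqrt n\theta$ would have if the true mean were $\theta-m\zeta/\sqrt n$. Under that mean, the rescaled margin (1) of the query is about $s-md$. Its label is therefore reversed once $md>s$.

Let $\Pi_B$ denote Euclidean projection onto $B$.

**Proposition 1** (Any decay of EAR suffices)**.** *Let $B$ be the Euclidean ball of radius $r$, with $r\to\infty$ and $r=o(d^{1/4})$. Suppose $s\le(1-\delta)r\sqrt d$ for a fixed $\delta\in(0,1)$. Put $v(Z)=\Pi_B(mZ)$ with $m=(1-\delta/2)r/\sqrt d$. If $\bar P_f\le\varepsilon$ for a fixed function with $\varepsilon(z)\to0$ as $z\to\infty$, then $\mathbb P_\theta(f(X')\ne k^\star_\theta(X'))\to1$.*

**Remark.** Here $w(B)\sim r\sqrt d$. So in this range, no learner whose EAR decays uniformly with the margin has a better threshold than the plug-in rule. The proof is in Appendix A.2.

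### 3.3 Generalization to arbitrary perturbation sets

For larger or nonlinear perturbations, the learner can tell the two explanations apart. A $c$-efficient learner may reject the second one only if the log-likelihood ratio against it is about $cz^2/2$ or more, where $z$ is the query's margin under that explanation. Computing this ratio gives our main bound.

**Theorem 1** (Universal attack)**.** *Let $M$ be a deterministic $d\times d$ matrix, with $\eta=\|M\|_{\rm op}$ and $\rho=\|M\|_F$. Let $c\in(0,1]$, possibly depending on $d$, satisfy $\eta^2/c\to0$ and $c\rho^2\to\infty$. Let $\Delta\ge0$ be deterministic with $\mathbb P(\operatorname{dist}(MZ,B)\le\Delta)\to1$. If, for a fixed $\delta>0$,*
$$s\le\operatorname{tr}M-\Delta\sqrt{d/c}-\delta\rho\sqrt d,\tag{2}$$
*then $v(Z)=\Pi_B(MZ)$ is a universal attack at level $c$.*

The term $\operatorname{tr}M$ is the margin removed by the linear perturbation $MZ$. The second term is the cost of bending that perturbation to fit inside $B$. To leading order, a learner can defend only against this nonlinear part.

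The best attack on the plug-in rule is usually far from linear; for $\ell_\infty$ it is a multiple of $\operatorname{sign}Z$. An argument from Pisier's work on $K$-convexity makes it exponentially close to linear while losing only a linear factor in strength.

**Theorem 2** (Exponential price of robustness)**.** *Fix $c,\omega\in(0,1]$ and let $N=\lceil\log_2(16/(c\omega^2))\rceil$. Let $B$ be $\omega$-wide, with $r\to\infty$ and $r=o(\sqrt d)$. If $w(B)\ge3Ns$, then there is a universal attack at level $c$.*

Thus $3N$ times the budget that defeats the plug-in rule defeats every $c$-efficient learner. This factor does not depend on the dimension. The proofs are in Appendices A.2 and A.3.

## 4 THE SHARP TRADE-OFF FOR $\ell_p$ PERTURBATIONS

In this section $2\le p\le\infty$, $1/p+1/q=1$, and
$$B=\{v:\|v\|_p\le\kappa d^{1/p}\},\qquad\kappa\to0,\qquad\kappa\sqrt d\to\infty,\qquad \frac{\kappa d}{s}\to b\in[0,\infty].$$
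So $\kappa$ is the budget per coordinate, and $b$ is the normalized budget. We have $r=\kappa\sqrt d$ and $w(B)\sim\gamma_q\kappa d$, so the plug-in threshold is $b=1/\gamma_q$. Call $\theta$ *sparse* if it has $o(\kappa d)$ nonzero coordinates.

### 4.1 A guarded learner

For sparse $\theta$, shrinking the small coordinates of $W$ improves robustness. It also introduces bias at other parameters, where EAR then becomes large. We use the shrunken score only when it exceeds a data-driven bound on this bias.

Fix $R\ge2$ and a bounded odd function $g$ with $\mathbb E[Gg(G)]=0$. Define
$$\sigma^2=\max\Big\{1,\sup_{|\mu|\le1}\mathbb E\,g(G+\mu)^2\Big\},\qquad c_0=\frac1{1400R^2\sigma^2},$$
$$\chi(u)=|g(u)|-\mathbb E|g(G)|+14\sigma\big(2^{-1/2}-e^{-u^2/2}\big).$$
Let $\bar x_i$ be $x_i$ clipped to $[-R,R]$. The score and its guard are
$$S(x)=\langle W,x\rangle+\sum_i\bar x_i\,g(W_i),\qquad \Gamma=R\sum_i\chi(W_i).$$
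The *guarded learner* outputs $\operatorname{sign}S(x)$ if
$$\|x\|^2\ge d/2\quad\text{and}\quad|S(x)|>\Gamma+2\|x\|/\sqrt{c_0}.\tag{3}$$
Otherwise it follows the plug-in rule. It uses no knowledge of $\theta$ or its support.

**Proposition 2** (Guarantees for the guarded learner)**.** *The guarded learner is $c_0$-efficient for all $n$ and $d$. Put $\psi(u)=u+g(u)$ and*
$$\tau=\|\psi(G)\|_{L^q}+\gamma_q\,\mathbb P(|G|>R-1)^{1/q}.$$
*If $\theta$ is sparse and $b\tau<1$, then its ASR tends to zero.*

### 4.2 Matching thresholds

**Theorem 3** (Largest tolerable budget)**.**

*(a) Let $2\le p<\infty$.*

- *If $b>\gamma_p$, there is a universal attack at every fixed level $c>0$, and even at every level $c\gg\kappa^2+(\kappa^2d)^{-1}$.*
- *If $b<\gamma_p$, there are $c>0$ and a $c$-efficient guarded learner, depending only on $p$ and $b$, whose ASR tends to zero for every sparse $\theta$.*

*(b) Let $p=\infty$. Fix $c>0$ below a sufficiently small absolute constant, and put $t_c=\sqrt{2\log(1/c)}$.*

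- *If $b\ge t_c+1$, there is a universal attack at level $c$.*
- *If $b\le t_c-3$, there is a $c$-efficient guarded learner, depending only on $c$, whose ASR tends to zero for every sparse $\theta$.*

The proofs are in Appendix B. Dividing by the plug-in threshold $1/\gamma_q$ gives the factors stated in the abstract. The attacks apply to every $\theta$ satisfying Assumption 1, sparse or not. For $\ell_\infty$, the attack is a multiple of the training noise, clipped coordinate by coordinate.

## 5 CONSEQUENCES AND EXAMPLES

**EAR does not control ASR.** Take fixed $c$ and finite $b$ in the attack range of Theorem 3. Then $\|\theta\|^2\le s=o(d)$, so $\|X+v\|=\sqrt d(1+o_P(1))$ uniformly over $B$. By (1), every $c$-efficient learner satisfies
$$\sup_{v\in B}P_{\rm adv}(X+v;f,\theta)\le\exp\Big(-(1+o_P(1))\frac{c\kappa^2d}{2b^2}\Big)\to0,\qquad\text{while}\qquad\mathrm{ASR}(f)\to1 .$$
The two sides of the identity in Proposition 3 of Anonymous (2026) therefore tend to $0$ and $1$. In this regime its nesting assumption fails for every $c$-efficient learner.

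**The data can determine the Bayes classifier.** Let $p=\infty$, $\kappa=1/\log d$ and $\theta=(\log d)e_j$, with $j$ unknown. Keeping only the largest coordinate of $W$ recovers $k^\star_\theta$ exactly from one sample, with probability tending to one. Yet by Theorem 3(b), every $c$-efficient learner has ASR tending to one until $n$ is of order
$$\frac{d^2}{(\log d)^6\log(1/c)} .$$
This whole gap is the cost of the EAR guarantee.

**Size of the possible gain.** The factor $\gamma_p\gamma_q$ equals $1$ for $p=2$, and is about $1.15$ for $p=4$ and $1.48$ for $p=8$. For $p=\infty$, apply criterion (9) of Appendix B.3 with $t=3$ and $c=0.01$. It shows that giving up 99% of the EAR exponent increases the robust radius by a factor of at most $3$.

## 6 RELATED WORK

**Lower bounds for robust learning.** The closest result is that of Schmidt et al. (2018). For a Gaussian mixture with a Gaussian prior on the mean, they show that one perturbation defeats all learners when data are scarce. Bhagoji et al. (2019) and Dohmatob (2020) derive classifier-independent bounds from the overlap of perturbed classes, and Dan et al. (2020) give minimax rates. These bounds apply to unrestricted learners, so they cannot cover the second example of Section 5, where an unrestricted learner succeeds. Our bound holds at each fixed distribution and comes from the EAR guarantee.

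**Label-preserving and transferable attacks.** Attacking a linear classifier along its estimation error goes back to Tanay & Griffin (2016). Vilucchio et al. (2026) give exact asymptotics for label-preserving attacks on linear models. Ranade & Sahai (2026) find a dimension-factor gap between the sample sizes for accuracy and for robustness in a stylized linear model. Our bounds cover arbitrary nonlinear and randomized learners. Głuch et al. (2025) use cryptography to construct tasks with attacks on all computationally bounded defenders. We impose no computational bound.

**Origins of the techniques.** The principle that unusually good behavior at one parameter forces bad behavior nearby goes back to Hodges and Le Cam (Le Cam, 1953). Brown & Low (1996), Cai et al. (2007) and Derumigny & Schmidt-Hieber (2023) prove quantitative versions for estimation, and our guarded learner is a pretest rule in that tradition. Measuring efficiency by an error exponent is due to Bahadur (1960). Comparison with a mixture of alternatives is standard in testing (Ingster & Suslina, 2003); here the mixture is indexed by the attacked query. The linearization in Appendix A.3 is Pisier's argument for bounding $K$-convexity constants (Pisier, 1989, Chapter 2).

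## 7 CONCLUSION

In the Gaussian mixture, sampling noise does create adversarial examples common to all model families, provided the learners have uniformly small EAR. Weakening that guarantee by a constant factor in the exponent buys no robustness in $\ell_2$, a bounded factor in $\ell_p$, and the square root of a logarithm in $\ell_\infty$.

Our results concern small perturbations and Gaussian classes. They do not cover a purifier that is handed the true density under every distribution, since it is not a function of the data. We have not determined the exact threshold at each fixed $c$ when $p>2$, or whether some norm attains the logarithm in Theorem 2.

## A PROOFS OF SECTION 3

### A.1 Auxiliary lemmas

Let $\eta=\|M\|_{\rm op}<1$, and write
$$v=\Pi_B(MZ),\qquad e=MZ-v,\qquad\zeta=\xi-v,\qquad\theta_\zeta=\theta-M^\top\zeta/\sqrt n .$$
Then $X'=Y(\theta+\zeta)$ and $\|e\|=\operatorname{dist}(MZ,B)$. Since $B$ is convex and contains $0$, we also have $\|v\|\le\|MZ\|$.

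**Lemma 1** (Change of measure)**.** *For $z_0>0$, define*
$$\mathcal G=\big\{\sqrt n\langle\theta_\zeta,\theta+\zeta\rangle<-z_0\|\theta+\zeta\|\big\},$$
$$\Lambda=\langle\xi,e\rangle+\tfrac12\|e\|^2-\tfrac12\|MZ\|^2-\tfrac12\log\det(I-MM^\top).$$
*For every learner $f$ and every real $\ell$,*
$$\mathbb P(f(X')=Y)\le\mathbb P(\mathcal G^c)+\mathbb P(\Lambda>\ell)+\exp(\ell)\,\bar P_f(z_0).\tag{4}$$

*Proof.* The training set is determined by $W$, the training labels, and the residuals of the signed training inputs about their mean. The labels and residuals are independent of $W$, and their law does not depend on $\theta$. Collect them, the learner's seed and the test label $Y$ into a variable $U$. Under $\mathbb P$, the variable $U$ is independent of $(Z,\zeta)$. The latter pair has density $\phi_d(z)\phi_d(\zeta+v(z))$, where $\phi_d$ is the standard Gaussian density.

Define $\mathbb Q$ by keeping $U$ independent with the same law, and giving $(Z,\zeta)$ the density
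$$\det(I-MM^\top)^{1/2}\,\phi_d(z)\,\phi_d(\zeta)\exp(-\langle\zeta,Mz\rangle).$$
Integrating first in $z$ shows that this is a probability density and that $Z\mid\zeta\sim\mathcal N(-M^\top\zeta,I_d)$. Hence under $\mathbb Q$, given $(\zeta,Y)$, the query $X'$ is fixed and the training set has law $P_{\theta_\zeta}^n$. On $\mathcal G$ we have $k^\star_{\theta_\zeta}(X')=-Y$ and $z_{\theta_\zeta}(X')\ge z_0$. Therefore
$$\mathbb Q(f(X')=Y,\ \mathcal G)\le\bar P_f(z_0).$$

The log-likelihood ratio is
$$\log\frac{d\mathbb P}{d\mathbb Q}=\langle\zeta,MZ-v\rangle-\tfrac12\|v\|^2-\tfrac12\log\det(I-MM^\top).$$
Substituting $\zeta=\xi-v$ and $\|MZ\|^2=\|v+e\|^2$ shows that it equals $\Lambda$. Every event $E$ satisfies $\mathbb P(E)\le\mathbb P(\Lambda>\ell)+\exp(\ell)\mathbb Q(E)$. Taking $E=\{f(X')=Y\}\cap\mathcal G$ gives (4). □

**Lemma 2** (Margin and likelihood estimates)**.** *Suppose $\eta\to0$, $s\le\rho\sqrt d$ and $\mathbb P(\|e\|\le\Delta)\to1$. Then*
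$$\sqrt n\langle\theta_\zeta,\theta+\zeta\rangle=s-\operatorname{tr}M+o_P(\rho\sqrt d),\qquad\|\theta+\zeta\|=\sqrt d\,(1+o_P(1)),\tag{5}$$
*and, with probability tending to one,*
$$\Lambda\le\tfrac12\Delta^2+\eta^2\rho^2+O_P(\Delta+\eta\rho).\tag{6}$$

*Proof.* We have $\rho\le\eta\sqrt d=o(\sqrt d)$, and so $\|\theta\|^2\le s=o(d)$. Each of $\|v\|$, $\|M\xi\|$ and $\|M^\top\xi\|$ is $O_P(\rho)$. The second part of (5) follows. For the first part, expand
$$\sqrt n\langle\theta_\zeta,\theta+\zeta\rangle=\sqrt n\langle\theta,\theta+\zeta\rangle-\langle M^\top\zeta,\theta\rangle-\langle\zeta,M\zeta\rangle .$$
The first term is $s(1+o_P(1))$ by (1), and the second is $O_P(\rho\|\theta\|)$. The third is $\langle\xi,M\xi\rangle+O_P(\rho^2)$, where $\langle\xi,M\xi\rangle$ has mean $\operatorname{tr}M$ and variance at most $2\rho^2$. All these errors are $o_P(\rho\sqrt d)$.

Given $Z$, the variable $\langle\xi,e\rangle$ is $\mathcal N(0,\|e\|^2)$. The variable $\|MZ\|^2$ has mean $\rho^2$ and variance at most $2\eta^2\rho^2$. Finally, $-\log(1-u)\le u+u^2$ on $[0,1/2]$, so eventually $-\log\det(I-MM^\top)\le\rho^2+\eta^2\rho^2$. These three facts give (6). □

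### A.2 Proofs of Theorem 1 and Proposition 1

By (1), $k^\star_\theta(X')=Y$ with probability tending to one. It therefore suffices to show that the right side of (4) tends to zero.

*Proof of Theorem 1.* Since $s>0$ and $\operatorname{tr}M\le\rho\sqrt d$, condition (2) implies $s\le\rho\sqrt d$ and $\Delta/\sqrt c\le\rho$. Also $\eta\to0$, so Lemma 2 applies. Put
$$y=\tfrac12\delta\rho\sqrt c,\qquad z_0=\frac{\Delta+y}{\sqrt c},\qquad\ell=\tfrac12\big(\Delta+\tfrac y2\big)^2 .$$
The hypotheses give $y\to\infty$, $\eta\rho=o(y)$ and $z_0=O(\rho)$.

Condition (2) reads $s-\operatorname{tr}M\le-(z_0+\delta\rho/2)\sqrt d$, so (5) gives $\mathbb P(\mathcal G^c)\to0$. Since $\ell=\Delta^2/2+\Delta y/2+y^2/8$, estimate (6) gives $\mathbb P(\Lambda>\ell)\to0$. Neither probability depends on the learner. For every $c$-efficient $f$,
$$\exp(\ell)\bar P_f(z_0)\le\exp\big(\ell-\tfrac12(\Delta+y)^2\big)\le\exp(-3y^2/8)\to0.\qquad\square$$

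*Proof of Proposition 1.* Take $M=mI$. Then $\rho=(1-\delta/2)r$ and $\operatorname{tr}M=\rho\sqrt d\ge s+\delta r\sqrt d/2$. Since $mZ\in B$ with probability tending to one, we may take $\Delta=0$. Also $\eta\rho\le r^2/\sqrt d\to0$. Choose $z_0=\delta r/4$ and $\ell=1$. By Lemma 2, the first two terms of (4) tend to zero. The third is at most $3\varepsilon(z_0)\to0$. □

### A.3 Proof of Theorem 2

**Step 1: The attack on the plug-in rule.** Let $u(z)$ be a measurable maximizer of $\langle z,\cdot\rangle$ over $B$. Write its Hermite expansion as $u=\sum_{k\ge0}u_k$, where $u_k$ is the component of degree $k$. Then $\sum_k\mathbb E\|u_k(Z)\|^2\le r^2$. The linear component is $u_1(z)=Az$ with $A=\mathbb E[u(Z)Z^\top]$. Hence $\operatorname{tr}A=w(B)$ and $\|A\|_F\le r$.

**Step 2: Linearization.** Let $Z'$ be an independent copy of $Z$. For $|t|\le1/2$, Mehler's formula gives
$$T_tu(z):=\mathbb E\,u\big(tz+\sqrt{1-t^2}\,Z'\big)=\sum_kt^ku_k(z).$$
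This function takes values in $B$ by convexity.

Bernstein's inequality states that $|Q'(0)|\le2N\max_{|t|\le1/2}|Q(t)|$ for every real polynomial $Q$ of degree at most $N$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most $2N$, such that
$$\int t^k\,d\nu=\mathbb I\{k=1\}\qquad(0\le k\le N).$$
The function $\tilde u=(2N)^{-1}\int T_tu\,d\nu(t)$ takes values in $B$, because $B$ is convex and symmetric. Moreover,
$$\tilde u(z)=\frac{Az}{2N}+\sum_{k>N}\lambda_ku_k(z),\qquad|\lambda_k|\le2^{-k}.$$
By orthogonality of the components,
$$\mathbb E\operatorname{dist}\big(AZ/(2N),B\big)\le2^{-N-1}r.\tag{7}$$

**Step 3: Removing large singular values.** Put $\eta_0=(r/\sqrt d)^{1/2}$, which tends to zero. Let $P$ be the orthogonal projection onto the right singular vectors of $A$ with singular value at most $\eta_0$. Set $M=AP/(2N)$. The discarded singular values sum to at most $r^2/\eta_0=\eta_0r\sqrt d=o(w(B))$. Therefore
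$$\operatorname{tr}M=(1+o(1))\frac{w(B)}{2N},\qquad\eta\to0,\qquad r\ge\rho\ge\frac{\operatorname{tr}M}{\sqrt d}\to\infty .$$
We have $MZ=\mathbb E[AZ/(2N)\mid PZ]$, and distance to $B$ is a convex function. By Jensen's inequality, (7) also holds for $MZ$. The map $z\mapsto\operatorname{dist}(Mz,B)$ is $\eta$-Lipschitz, so its Gaussian variance is at most $\eta^2$. We may thus take $\Delta=2^{-N-1}r+1$.

**Step 4: Checking condition (2).** Since $N\ge4$, we have $2^{N/2}\ge N$. The definition of $N$ gives $2^{N/2}\ge4/(\omega\sqrt c)$. Using $r\sqrt d\le w(B)/\omega$, we obtain
$$\Delta\sqrt{d/c}\le\frac{w(B)}{8N}+o(w(B)).$$
With $\delta=\omega/(30N)$, we also have $\delta\rho\sqrt d\le w(B)/(30N)$. Since $\frac12-\frac18-\frac1{30}>\frac13$, condition (2) holds for large $d$, and Theorem 1 applies. □

## B PROOFS OF SECTION 4

### B.1 Auxiliary lemma

**Lemma 3** (The guard dominates the bias)**.** *Let $\mu\in\mathbb R$, $|a|\le1$ and $V=G+\mu$, and put $K=a\,g(V)-\chi(V)$. Then $\mathbb Ee^{\beta K}\le e^{169\beta^2\sigma^2}$ for all $\beta\ge0$.*

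*Proof.* Let $\chi_0(u)=2^{-1/2}-e^{-u^2/2}$. A Gaussian integral and concavity in $\mu^2$ give
$$\mathbb E\chi_0(V)=2^{-1/2}\big(1-e^{-\mu^2/4}\big)\ge\tfrac17\min(\mu^2,1).\tag{8}$$
Since $ag\le|g|$ and $\mathbb E|g(G)|\le\sigma$, we have
$$K\le K':=\sigma-14\sigma\chi_0(V)\le6\sigma .$$

*Case $|\mu|\ge1$.* By (8), $\mathbb EK'\le0$. The variable $K'$ lies in an interval of length $14\sigma$. Hoeffding's lemma gives $\mathbb Ee^{\beta K}\le e^{25\beta^2\sigma^2}$.

*Case $|\mu|<1$.* Let $F=ag-|g|+\mathbb E|g(G)|$, so that $K=F(V)-14\sigma\chi_0(V)$. Because $g$ is odd and $\mathbb E[Gg(G)]=0$, the variable $F(G)$ is orthogonal to both $1$ and $G$. Its $L^2$ norm is at most $2\sigma$. By Cauchy–Schwarz,
$$\mathbb EF(V)=\mathbb E\big[F(G)\,(e^{\mu G-\mu^2/2}-1-\mu G)\big]\le2\sigma\big(e^{\mu^2}-1-\mu^2\big)^{1/2}\le2\sigma\mu^2 .$$
Together with (8), this gives $\mathbb EK\le0$. Also $\|K\|_{L^2}\le(3+14/\sqrt2)\sigma\le13\sigma$.

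If $6\beta\sigma\le1$, the inequality $e^u\le1+u+u^2$ for $u\le1$ gives $\mathbb Ee^{\beta K}\le1+169\beta^2\sigma^2$. If $6\beta\sigma>1$, then $\beta K\le6\beta\sigma\le36\beta^2\sigma^2$. □

### B.2 Proof of Proposition 2

**Step 1: Efficiency.** Fix any $\theta'$ and $x$ with $z=z_{\theta'}(x)>0$. Since $S$ is odd in $x$, it suffices to treat $\langle\theta',x\rangle<0$. An error requires either that the plug-in rule errs, or that $\|x\|^2\ge d/2$ and $S(x)-\Gamma>2\|x\|/\sqrt{c_0}$. The first event has probability $\Phi(-z)\le\frac12e^{-z^2/2}$.

For the second event, write $S(x)-\Gamma=\langle W,x\rangle+R\sum_iK_i$. The $K_i$ are independent and have the form in Lemma 3, with $a=\bar x_i/R$ and $\mu=\sqrt n\theta'_i$. By Cauchy–Schwarz and $d\le2\|x\|^2$, for $\beta\ge0$,
$$\log\mathbb Ee^{\beta(S(x)-\Gamma)}\le-\beta z\|x\|+\beta^2\|x\|^2+338\beta^2R^2\sigma^2d\le-\beta z\|x\|+\frac{\beta^2\|x\|^2}{2c_0}.$$
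Chernoff's bound shows that the second event has probability at most
$$\exp\big(-\tfrac{c_0}2(z+2/\sqrt{c_0})^2\big)\le e^{-2}e^{-c_0z^2/2}.$$
The two probabilities sum to at most $e^{-c_0z^2/2}$.

**Step 2: Reduction to the noise.** Now let $\theta$ be sparse and $b\tau<1$. Then $b<\infty$, so $\sqrt d$, $\|\theta\|$ and the support size $\|\theta\|_0$ are all $o(s)$. Define
$$H(x)=\langle Z,x\rangle+\sum_i\bar x_i\,g(Z_i).$$
Off the support of $\theta$ we have $W_i=Z_i$. The functions $g$ and $\chi$ are bounded, and $\mathbb E\chi(G)=0$. Hence $\Gamma=o_P(s)$, and
$$S(x)=\sqrt n\langle\theta,x\rangle+H(x)+o(s)\quad\text{uniformly in }x.$$
Given $X$, the variable $H(X)$ is centered with variance $O(\|X\|^2)$. Thus $H(X)=o_P(s)$.

**Step 3: Effect of a perturbation.** For $v\in B$, let $a_i=\overline{X_i+v_i}-\bar X_i$, which lies between $0$ and $v_i$. Then
$$H(X+v)-H(X)=\sum_ia_i\psi(Z_i)+\sum_i(v_i-a_i)Z_i .$$
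We have $a_i=v_i$ unless $i$ belongs to one of the sets
$$I=\{i:|\xi_i|>R-1\},\qquad J=\{i:\theta_i\ne0\text{ or }|v_i|>1\}.$$
Hölder's inequality gives
$$|H(X+v)-H(X)|\le\kappa d^{1/p}\big(\|\psi(Z)\|_q+\|Z_I\|_q+\|Z_J\|_q\big),$$
where $\psi$ acts coordinatewise and $Z_I$, $Z_J$ are restrictions of $Z$.

By the law of large numbers, the first two norms sum to $d^{1/q}(\tau+o_P(1))$. Since $|J|\le\|\theta\|_0+\kappa^2d=o(d)$, we have
$$\|Z_J\|_q\le|J|^{1/(2q)}\|Z\|_{2q}=o_P(d^{1/q})$$
uniformly in $v$. Combining these bounds with (1) yields
$$\inf_{v\in B}Y\,S(X+v)\ge s\,(1-b\tau-o_P(1)).$$
Uniformly over $B$, we also have $\|X+v\|^2\ge d(1-o_P(1))$ and $\|X+v\|=o_P(s)$. So with probability tending to one, (3) holds throughout $X+B$ and the learner outputs $Y$ there. By (1), this is the Bayes label. □

### B.3 Proof of Theorem 3

**Step 1: The attack for $p<\infty$.** Choose $\lambda\in(\gamma_p,b)$ and $M=(\kappa/\lambda)I$. Since $\|Z\|_p=d^{1/p}(\gamma_p+o_P(1))$, we may take $\Delta=0$. Here $\operatorname{tr}M=\rho\sqrt d=\kappa d/\lambda$, so (2) eventually holds for any fixed $\delta\in(0,1-\lambda/b)$. The conditions on $c$ in Theorem 1 become $c\gg\kappa^2+(\kappa^2d)^{-1}$.

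**Step 2: The attack for $p=\infty$.** Fix $t>0$, take $M=(\kappa/t)I$, and put $\Psi(t)=\mathbb E(|G|-t)_+^2$. Then $\mathbb E\operatorname{dist}(MZ,B)^2=(\kappa/t)^2d\,\Psi(t)$. As in Step 3 of Appendix A.3, we may take $\Delta=(\kappa/t)\sqrt{d\,\Psi(t)}+1$. Theorem 1 gives a universal attack whenever
$$b\,\Big(1-\sqrt{\Psi(t)/c}\Big)>t.\tag{9}$$
Now
$$\Psi(t)\le2\phi(t)\int_0^\infty u^2e^{-tu}\,du=\frac{4\phi(t)}{t^3},$$
so $\Psi(t_c)/c\le2/t_c^3$. For small $c$, condition (9) therefore holds with $t=t_c$ and any $b\ge t_c+1$.

**Step 3: Choosing the correction $g$.** Let $\psi_0$ be odd and of polynomial growth, with $\mathbb E[G\psi_0(G)]=1$. For large $L$, define
$$g(u)=(a_L\psi_0(u)-u)\,\mathbb I\{|u|\le L\},\qquad a_L=\frac{\mathbb E[G^2;\,|G|\le L]}{\mathbb E[G\psi_0(G);\,|G|\le L]} .$$
This function is bounded and odd, and $\mathbb E[Gg(G)]=0$. As $L\to\infty$, dominated convergence gives $a_L\to1$ and $\|\psi(G)\|_{L^q}\to\|\psi_0(G)\|_{L^q}$. For large $L$ we also have
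$$\sigma\le\sigma_0+2,\qquad\text{where }\sigma_0=\sup_{|\mu|\le1}\|\psi_0(G+\mu)\|_{L^2}.$$

**Step 4: The defense for $p<\infty$.** Take $\psi_0(u)=u|u|^{p-2}/\gamma_p^p$. Then $\mathbb E[G\psi_0(G)]=1$ and $\|\psi_0(G)\|_{L^q}=1/\gamma_p$. If $b<\gamma_p$, sufficiently large fixed $L$ and $R$ give $b\tau<1$. Proposition 2 completes part (a).

**Step 5: The defense for $p=\infty$.** Put $t=t_c-2$ and $R=t+1$, and take
$$\psi_0(u)=\frac{\operatorname{sign}(u)\,\mathbb I\{|u|>t\}}{2\phi(t)} .$$
Then $\mathbb E[G\psi_0(G)]=1$, and
$$\|\psi_0(G)\|_{L^1}=\frac{\Phi(-t)}{\phi(t)}<\frac1t,\qquad\sigma_0^2\le\frac{2\Phi(1-t)}{4\phi(t)^2}\le e^{t^2/2+t}.$$
For large $L$ we get $\tau\le1/t+e^{-t^2/2}$. If $c$ is small, then $t$ is large, and $b\le t_c-3=t-1$ implies $b\tau<1$. For large $t$ we also have
$$\frac1{c_0}\le1400\,(t+1)^2(\sigma_0+2)^2\le e^{t^2/2+2t+2}=\frac1c .$$
By Proposition 2, the guarded learner is $c$-efficient and its ASR tends to zero. □
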